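# Sampling from the density of a conditional expectation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many noisy observations are needed to generate random variates from the density of a conditional expectation. The density is assumed to be supported in $[0,1]$ and Hölder of known order $\beta$, and it may vanish anywhere. The observation errors have unknown, scenario-dependent distributions, with a known bound on the moment of order $q\ge2$. The least expected cost of one variate with total variation error $\varepsilon$ is of order $\varepsilon^{-2/\beta}$ if $q\ge\beta+2$, and of order $\varepsilon^{-(\beta+q)/(\beta(q-1))}$ otherwise. If $\beta>1$ and $q\ge\beta+2$, then $n$ variates with joint error $\varepsilon$ cost order $n^{1+1/\beta}\varepsilon^{-2/\beta}$. Under these conditions, at a small fixed error, a budget $c$ buys order $c^{\beta/(\beta+1)}$ noise-free observations. Methods that generate each variate from its own scenario obtain at most order $c^{2/3}$, however smooth the density is.

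**Keywords and phrases:** Nested simulation, repeated measurements, bias-correction, Bernoulli factory, random variate generation.

## 1. Introduction

This paper finds the optimal cost of sampling from the density of a conditional expectation. An example shows how the problem arises. An analyst needs the future value of a portfolio as a random input to a larger model. Market scenarios are easy to simulate, but the value in a scenario is an expected payoff, and only noisy payoffs can be generated. If averages of payoffs are fed to the larger model, its input has the wrong distribution. The analyst wants variates with the right distribution, and does not need to know which scenarios they belong to.

We use the framework of Steckley, Henderson, Ruppert, Yang, Apley and Staum [14]. Let $Z$ be an unobserved scenario, $X$ an observation, and $f$ the density of $Y=\mathrm E(X|Z)$. The data are
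$$X_{ij}=Y_i+U_{ij},\qquad Y_i=\mathrm E(X|Z=Z_i). \tag{1}$$
The $Z_i$ are i.i.d. Given them, the $X_{ij}$ are independent, and $X_{ij}$ has the conditional distribution of $X$ given $Z=Z_i$.

The standard estimator of [14] smooths averages of $m$ observations with a kernel of bandwidth $h$. It is easy to sample from, but its bias is of order $h^2+1/m$. The bias-corrected estimator of [14] improves the mean squared error from $c^{-4/7}$ to $c^{-8/11}$, where $c$ is the budget. However, it is a difference of two estimators and can be negative. We ask whether higher-order accuracy can be attained by an actual random variable, and at what cost.

There are three contributions, all under assumptions A1 and A2 of Section 2. First, we show that generating a variate from a single scenario costs at least order $1/\varepsilon$ for error $\varepsilon$. Second, we find the order of the optimal cost of one variate, for every smoothness $\beta>0$ and every number $q\ge2$ of error moments. The exponent is arbitrarily small when $\beta$ and $q$ are large, and it changes form at $q=\beta+2$. Third, for $\beta>1$ and $q\ge\beta+2$, we find the order of the optimal cost of a whole sample. This says how many noise-free observations a nested experiment can replace, whatever analysis is later applied to them.

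Our sampler is a rejection method whose acceptance probability is a bias-corrected density value. That value is never estimated accurately. Two difficulties must be overcome. The sampler needs scenarios close to the proposed point, and it must find them without measuring the others precisely. Also, near a zero of $f$ the positive and negative terms of the correction almost cancel, which makes their difference expensive to simulate.

Earlier work on model (1) concerns estimation. For distribution functions and risk measures, [6] derived the allocation with order $c^{2/3}$ scenarios, [1] and [4] concentrated observations on scenarios near a threshold, and [5] used higher-order extrapolation. Lower bounds for adaptive designs are studied in [16] and [18], and replication counts for estimating the distribution in [17]. Our screening of scenarios follows the idea of [1] and [4], and one of our lower bounds uses the coupling argument of [16].

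The closest work on sampling is [3]. It shows that light-tailed stochastic gradients permit high-accuracy log-concave sampling, and that heavy tails prevent it. We borrow its rare-outlier argument. There the oracle gives unbiased information about the log-density at a chosen point, which (1) does not provide. The general idea of correcting a sampler without learning its distribution appears in [2], and [12] studies the reproduction of one experiment by sequential sampling from another. Our tools include Bernoulli factories [9, 13, 11, 7]. We know of no earlier determination of the cost of sampling in model (1).

Section 2 states the results. Section 3 constructs the sampler and proves the upper bounds, and Section 4 concludes. The Appendix proves the lemmas and the lower bounds.

## 2. Sampling the conditional expectation and complexity results

Fix $\beta>0$, $q\in[2,\infty)$ and $L$. Put $d=\lceil\beta\rceil-1$ and
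$$\|f\|_\beta=\sum_{i=0}^d\|f^{(i)}\|_\infty+\sup_{x\ne y}\frac{|f^{(d)}(x)-f^{(d)}(y)|}{|x-y|^{\beta-d}},$$
with suprema over $\mathbb R$. We assume the following.

**A1.** $Y$ has a density $f$ that vanishes outside $[0,1]$, and $\|f\|_\beta\le L$.

**A2.** $\mathrm E(|X-Y|^q\,|\,Z)\le1$ almost surely.

We take $L$ large enough that some density $f_0$ supported in $[0,1]$ has $\|f_0\|_\beta\le L/2$. No lower bound on $f$ is assumed. Subject to A2, the error distribution may depend on $Z$ in any way.

A *sampler* knows $\beta$, $q$ and $L$, and may randomize. At each step it uses the past data to request an observation from a new or an old scenario, or it stops and returns $(W_1,\dots,W_n)$. Its *cost* is the number of observations; arithmetic is not counted. A fixed charge for each scenario, as in [14], changes only constants.

A sampler has *error* at most $\varepsilon$ if
$$\mathrm{TV}\big(\operatorname{law}(W_1,\dots,W_n),\,f^{\otimes n}\big)\le\varepsilon$$
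in every model satisfying A1 and A2. Let $\mathcal C(n,\varepsilon)$ be the infimum, over such samplers, of the largest expected cost over these models.

Unless stated otherwise, constants depend only on $\beta$, $q$ and $L$. This includes those implicit in $\lesssim$ and $\asymp$. The theorems hold for all $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ is such a constant.

### 2.1. Complexity results: Single-scenario samplers

A *single-scenario sampler* generates the $W_i$ independently by a common rule that uses one scenario. The rule may choose its number of observations sequentially and process them in any way. An average plus kernel noise is an example.

**Theorem 1.** *For every $\beta>0$, $q\ge2$ and $n\ge1$, a single-scenario sampler with error at most $\varepsilon$ has worst-case expected cost $\gtrsim n^{3/2}/\varepsilon$. This remains true if the errors are known to be normal with a given constant variance.*

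The proof is in Appendix B. The theorem is an instance of the saturation of positive linear operators [10].

### 2.2. A bias-corrected sampler

Samplers that combine scenarios can do much better. Define
$$\alpha=\frac1\beta\max\Big\{2,\ \frac{\beta+q}{q-1}\Big\}.$$

**Theorem 2.** *Under A1 and A2, for every $\beta>0$ and $q\ge2$,*
$$\mathcal C(1,\varepsilon)\asymp\varepsilon^{-\alpha}.$$

**Theorem 3.** *Under A1 and A2, if $\beta>1$ and $q\ge\beta+2$, then uniformly in $n\ge1$,*
$$\mathcal C(n,\varepsilon)\asymp n^{1+1/\beta}\varepsilon^{-2/\beta}.$$

The upper bounds are proved in Section 3 and the lower bounds in Appendix B. These lower bounds hold even if the scenarios are observed.

We have $\alpha=2/\beta$ exactly when $q\ge\beta+2$. The exponent is smaller than that of Theorem 1 when $\beta>2$ and $q>2\beta/(\beta-1)$. For example, with four derivatives and six moments, one variate costs order $\varepsilon^{-1/2}$.

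In all cases $\alpha\le1+2/\beta$. Estimating $f$ to $L^1$ error $\varepsilon$ with probability $3/4$ costs at least order $\varepsilon^{-2-2/\beta}$, as noted in Appendix B. Sampling is therefore cheaper than estimation by at least a factor of order $1/\varepsilon$.

**Corollary 1.** *Under the conditions of Theorem 3, fix $\varepsilon\le\varepsilon_0$. The largest $n$ attainable with error at most $\varepsilon$ by a sampler that never uses more than $c$ observations is of order $c^{\beta/(\beta+1)}$ as $c\to\infty$. For single-scenario samplers it is $O(c^{2/3})$. The constants may depend on $\varepsilon$.*

*Proof.* Theorems 3 and 1 bound $n$ from above. For attainability, take a sampler with error $\varepsilon/2$ and expected cost at most $\varepsilon c/2$, and stop it after $c$ observations. By Markov's inequality this adds at most $\varepsilon/2$ to the error. ∎

Any test or confidence procedure designed for $n$ exact observations of $Y$ can be applied to the output. Its error probabilities change by at most $\varepsilon$.

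## 3. Sampler implementation and bandwidth selection

A2 for one value of $q$ implies A2 for smaller values. We may therefore assume $2\le q\le\beta+2$ in this section. Put $\rho=1/(q-1)\in(0,1]$, so that
$$\alpha=\max\{2/\beta,\ \rho+(1+\rho)/\beta\}.$$
The four lemmas below are proved in Appendix A.

### 3.1. Replacing the unknown error

Let $\xi$ have the logistic density $K(x)=\frac12\operatorname{sech}^2x$. Then $\mathrm P(|\xi|\le t)=\tanh t$ and $|(\log K)'|\le2$.

**Lemma 1.** *Fix $r>0$ and an interval of length $R$. There is a sequential procedure with the following property. Given i.i.d. observations in that interval, with mean $\mu$ and variance at most 1, it returns a variable distributed as $\mu+r\xi$. Its expected cost is $\lesssim1+r^{-2}+R/r$.*

Sequential estimates with known error distributions go back to [15] for normal data; see [8] for relative error. Our proof uses the reverse martingale construction of [13] and [11].

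To apply the lemma to a scenario, clip its observations to $[-B,1+B]$, where $B=\delta^{-\rho}$. Clipping does not increase the variance, and it moves the conditional mean by at most $B^{1-q}=\delta$. So, conditionally on $Z$, we can generate
$$W\overset d=Y'+r\xi,\quad |Y'-Y|\le\delta,\quad\text{at expected cost}\ \lesssim1+r^{-2}+\delta^{-\rho}/r. \tag{2}$$

This already proves the upper bound of Theorem 2 for $\beta\le1$. Take $r=\varepsilon^{1/\beta}$ and $\delta=\varepsilon r$. The laws of $W$ and $Y+r\xi$ differ by $O(\delta/r)$ in total variation. Since $\|f(\cdot-t)-f\|_1\le2L|t|^\beta$, those of $Y+r\xi$ and $Y$ differ by $O(r^\beta)$. The error is $O(\varepsilon)$ and the cost is $O(\varepsilon^{-\alpha})$.

For the rest of the section, $\beta>1$.

### 3.2. A local bias-corrected probe

Write $F=f/L$. For an integer $J\ge0$, put $M_k=1+\min(k,J-k)$ and
$$s_J(u)=\prod_{k=0}^J\mathrm P(|2^{-k}u+\xi|\le M_k),\qquad I_J=\int s_J,\qquad G_J=s_J/I_J.$$
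The value $s_J(0)=\prod_k\tanh M_k$ is bounded away from zero uniformly in $J$. Also $|(\log s_J)'|\le4$ and $s_J(u)\le\mathrm P(|u+\xi|\le1)$. Hence
$$I_J\asymp1,\qquad \mathbf 1\{|u|\le1\}\lesssim G_J(u)\lesssim e^{-2|u|}. \tag{3}$$

Take the extrapolation weights $w_j=(-1)^{j-1}\binom{d+1}{j}$ for $1\le j\le d+1$, and put $\Omega=\sum_j|w_j|$. For a bandwidth $b=2^{-J}$, define
$$F_j(x,b)=\int G_J(u)F(x+jbu)\,du,\qquad V(x,b)=\sum_j|w_j|F_j(x,b).$$
We have $\sum_jw_j=1$ and $\sum_jw_jj^i=0$ for $1\le i\le d$. Taylor's theorem gives
$$\Big|\sum_jw_jF_j(x,b)-F(x)\Big|\le C_1b^\beta. \tag{4}$$

**Lemma 2.** *There is a known constant $\gamma>0$ with the following property. For $x\in[0,1]$, $b=2^{-J}$ and $\theta\in(0,1]$, there is a procedure, called a probe, that uses one new scenario and returns $S\in\{-1,0,1\}$ with*
$$\Big|\frac{\mathrm ES}{\gamma b}-F(x)\Big|\le C_1b^\beta+\theta V(x,b),\qquad \Big|\frac{\mathrm E|S|}{\gamma b}-V(x,b)\Big|\le\theta V(x,b). \tag{5}$$
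*Its expected cost is*
$$\lesssim F(x)\big(b^{-1}+(\theta b)^{-\rho}\big)+\theta^{-\rho}. \tag{6}$$

The next lemma turns the signed output of probes into a coin toss.

**Lemma 3.** *Fix $p>0$ and $\kappa\in(0,1)$. There is a procedure that takes i.i.d. copies of $S\in\{-1,0,1\}$ and, whenever $\mathrm E|S|\le p$ and $\mathrm ES\ge\kappa p$, returns heads with probability $\mathrm ES/(2p)$. In that case it uses $\lesssim(1+1/p)/\kappa$ copies on average.*

### 3.3. Bandwidth selection

To use Lemma 3 with constant $\kappa$, we need $V(x,b)\lesssim F(x)$. Near a zero of $F$, this can require a much smaller bandwidth than the bias does. The following lemma shows that such points are rare. For $0<a\le1$, let $D_a=\{x\in[0,1]:F(x)\le4a\}$.

**Lemma 4.** *There are constants $C_2$ and $C_3$ for which the following hold.*

1. *For powers of two $b'\le b\le1$,*
$$V(x,b')\le\Omega F(x)+C_2\,(b'/b)\big(V(x,b)+b^\beta\big). \tag{7}$$
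2. *There are numbers $\ell_a(x)\in[a,a^{1/\beta}]$, defined for $x\in D_a$ and nondecreasing in $a$, such that $V(x,b)\le C_3a$ whenever $b\le\ell_a(x)$, and*
$$\int_{D_a}\frac{dx}{\ell_a(x)}\lesssim a^{-1/\beta}. \tag{8}$$

Put $H=\max(C_3,2\Omega)$ and $\theta_0=1/(32H)$. Choose powers of two $\lambda\le\min\{1/2,1/(5C_2)\}$ and $b_0\le1$, with $C_1b_0^\beta\le1/8$. Given $n$ and $\varepsilon\le1$, define
$$\tau=\frac{\varepsilon}{\sqrt n},\qquad a_*=\frac\varepsilon n,\qquad e(a)=\tau\sqrt{a+1/n},\qquad h_a=e(a)^{1/\beta}.$$
Here $e(a)$ is the error tolerated where $F$ is of size $a$. Since $\tau^2\le a_*$, we have $a_*\le e(a)\le2a$ for $a\ge a_*$.

One *trial* consists of the following steps. The constant $C_4$ is chosen in Section 3.4.

1. Draw $x$ uniformly from $[0,1]$. Set the level $a=1$ and the bandwidth $b=b_0$.
2. If $a<a_*$, reject. Otherwise run a batch of $\lceil C_4(1+\log(a/a_*))/(ab)\rceil$ probes with parameters $(x,b,\theta_0)$. Let $\hat F$ and $\hat V$ be the averages of $S/(\gamma b)$ and $|S|/(\gamma b)$.
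3. If $\hat F\ge3a/2$, go to step 5.
4. If $\hat V>3Ha/2$ or $b>b_0(a/2)^{1/\beta}$, replace $b$ by $\lambda b$. Then, whether or not $b$ has changed, halve $a$. Reject with probability $1/2$, and otherwise return to step 2.
5. Let $b'$ be the largest power of two not exceeding $\min(\lambda b,h_a)$, and let $\theta_a=\theta_0e(a)/(2a)$. Apply Lemma 3 to new probes with parameters $(x,b',\theta_a)$, taking $p=4H\gamma ab'$ and $\kappa=3/(16H)$. Accept $x$ on heads, and otherwise reject.

Let $\Gamma=\varepsilon^{-\alpha}$ for Theorem 2, and $\Gamma=\tau^{-2/\beta}$ for Theorem 3. A trial that would use more than $\Gamma/a_*$ observations is cut off and counted as a rejection. The sampler runs independent trials until $n$ points are accepted.

### 3.4. Error and cost

We now prove the upper bounds in Theorems 2 and 3 for $\beta>1$. At first we ignore the cutoff.

**The search.** Call a batch *faulty* if $|\hat F-F(x)|>a/2$ or $|\hat V-V(x,b)|>a/2$. We claim that, if no earlier batch was faulty, then on entering step 2,
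$$F(x)\le4a,\qquad V(x,b)\le4Ha,\qquad \lambda b_0\ell_a(x)\le b\le b_0a^{1/\beta}. \tag{9}$$

This holds initially. Suppose that it holds at level $a$, the batch is not faulty, and step 4 is reached. Then $F(x)\le2a$.

If $b$ is kept, then $V(x,b)\le2Ha$, and (9) holds at level $a/2$. If $b$ is replaced, then (7) gives
$$V(x,\lambda b)\le2\Omega a+5C_2\lambda Ha\le2Ha,$$
and $\lambda b\le b_0(a/2)^{1/\beta}$. Moreover, either $V(x,b)>Ha$, which forces $b>\ell_a(x)$, or $b>b_0(a/2)^{1/\beta}$. Both imply $b\ge b_0\ell_{a/2}(x)$. This proves the claim.

Under (9), both biases in (5) are at most $a/4$, and $\mathrm ES^2\lesssim ab$. By Bernstein's inequality, we can fix $C_4$ so that the batch is faulty with conditional probability at most $(a_*/a)^2$.

If step 5 is reached without a fault, then $a\le F(x)\le4a$, and (7) gives $V(x,b')\le3Ha$. By (5), the number $\tilde F=\mathrm ES/(\gamma b')$ satisfies
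$$|\tilde F-F(x)|\le a/4,\qquad |\tilde F-F(x)|\lesssim e(a)\le e(F(x)).$$
Thus $\mathrm E|S|\le p$ and $\mathrm ES\ge\kappa p$. The coin shows heads with probability $\tilde F/(8Ha)$.

**The acceptance probability.** Let $\pi(x)$ be the probability of acceptance given $x$. The random rejections in step 4 are independent of the probes. We can therefore condition on the whole search, run without those rejections. The actual trial reaches level $a$ of this search with probability $a$. There are three cases.

- The search reaches step 5 without a fault. The conditional acceptance probability is then $\tilde F/(8H)$.
- The search falls below $a_*$ without a fault. Then $F(x)\le4a_*$, and the trial rejects.
- The first fault is at level $a$. This has probability at most $(a_*/a)^2$. Here $F(x)\le4a$, and the conditional acceptance probability is at most $a$.

The sum of $a(a_*/a)^2$ over levels $a\ge a_*$ is at most $2a_*$, and $a_*=e(0)$. It follows that
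$$|8H\pi(x)-F(x)|\lesssim e(F(x)). \tag{10}$$
The same sum shows that the actual trial meets a fault with probability at most $2a_*$.

**The cost of a trial.** We count observations up to the end of the first faulty batch, if there is one.

Under (9) we have $b\gtrsim\ell_a(x)\ge a$. By (6), each probe in step 2 then has bounded expected cost. Level $a$ is reached with probability at most $a$, so its batch contributes
$$\lesssim\frac{1+\log(a/a_*)}{\ell_a(x)}\,\mathbf 1\{x\in D_a\}.$$

Step 5 uses $\lesssim1/(ab')$ probes on average. By (6) and Wald's identity, its contribution at level $a$ is at most a constant times
$$\Phi_a(b')=a\,(b')^{-2}+a\,\theta_a^{-\rho}(b')^{-1-\rho}+\theta_a^{-\rho}(b')^{-1}.$$
For each $x$, at most three levels satisfy $a\le F(x)\le4a$. Since $b'\gtrsim\min(\ell_a(x),h_a)$, we have $\Phi_a(b')\lesssim\Phi_a(\ell_a(x))+\Phi_a(h_a)$. Since $\ell_a(x)\ge a$ and $\theta_a\gtrsim a_*/a$,
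$$\Phi_a(\ell_a(x))\lesssim(a/a_*)^\rho/\ell_a(x).$$
Now integrate over $x$ and use (8). The expected cost is at most a constant times
$$\sum_{a\ge a_*}(a/a_*)^\rho a^{-1/\beta}+\max_{a\ge a_*}\Phi_a(h_a), \tag{11}$$
where $a$ runs over $1,\frac12,\frac14,\dots$. We check that (11) is $O(\Gamma)$.

For Theorem 2, $n=1$. Then $a_*=\varepsilon$, $h_a\ge\varepsilon^{1/\beta}$ and $\theta_a\gtrsim\varepsilon$. So (11) is
$$\lesssim\varepsilon^{-2/\beta}+\varepsilon^{-\rho-(1+\rho)/\beta}\lesssim\Gamma.$$

For Theorem 3, $\rho=1/(\beta+1)<1/\beta$. The sum in (11) is $\lesssim a_*^{-1/\beta}\le\tau^{-2/\beta}$. For the three terms of $\Phi_a(h_a)$, use $e(a)\ge\tau\sqrt a$ and $\theta_a\asymp e(a)/a\ge h_a^\beta$:
$$\begin{aligned}
ah_a^{-2}&\le a^{1-1/\beta}\tau^{-2/\beta}\le\Gamma,\\
a\theta_a^{-\rho}h_a^{-1-\rho}&\lesssim ah_a^{-1-\rho(\beta+1)}=ah_a^{-2}\le\Gamma,\\
\theta_a^{-\rho}h_a^{-1}&\le\theta_a^{-1/\beta}h_a^{-1}\lesssim\big(a/e(a)^2\big)^{1/\beta}\le\Gamma.
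\end{aligned}$$

**The cutoff.** By Markov's inequality and the bound on faults, the cutoff acts with probability $O(a_*)$. It therefore changes $\pi$ by $O(a_*)$ in $L^1$. With the cutoff in place, observations made after a fault add at most $2a_*\cdot\Gamma/a_*$ to the expected cost.

A trial thus has expected cost $O(\Gamma)$. By (10), its acceptance probability is bounded below when $\varepsilon$ is small. Wald's identity bounds the total expected cost by $O(n\Gamma)$.

**The error.** The accepted points are i.i.d. with some density $g$. Put $g_0=\pi/\int\pi$. We have $\|g-g_0\|_1\lesssim\varepsilon/n$. By (10), $8HL\int\pi=1+O(\tau)$. Since $f$ is bounded, it follows that
$$|g_0-f|\lesssim\tau\sqrt{f+1/n}\quad\text{on }[0,1].$$

The function $f+(g_0-f)\mathbf 1\{f\ge1/n\}$ is nonnegative and lies within $O(\varepsilon/n)$ of $g_0$ in $L^1$. Let $g_1$ be its normalization. Then
$$\|g_1-g\|_1\lesssim\varepsilon/n,\qquad \int_{f>0}(g_1-f)^2/f\lesssim\tau^2.$$
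The second quantity bounds the Kullback–Leibler divergence of $g_1$ from $f$. Subadditivity of total variation and Pinsker's inequality give
$$\mathrm{TV}(g^{\otimes n},f^{\otimes n})\lesssim n\cdot\varepsilon/n+\sqrt n\,\tau=2\varepsilon.$$
Replacing $\varepsilon$ by a small constant multiple of itself completes the proof. ∎

## 4. Conclusions

For compactly supported Hölder densities, higher-order bias-correction can be carried out by a sampler. We found the optimal order of the expected cost of one variate for all $\beta>0$ and $q\ge2$, and of $n$ variates when $\beta>1$ and $q\ge\beta+2$. In the latter case a budget $c$ replaces order $c^{\beta/(\beta+1)}$ exact observations, and exceeding order $c^{2/3}$ is impossible for single-scenario samplers.

The constants have not been optimized, and no numerical study was made. The cost of $n$ variates for other $\beta$ and $q$ remains open, as do the cases of unbounded support and vector-valued $Y$.

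## Appendix A: Proofs of the lemmas

### Proof of Lemma 1

We construct sub-probability densities that dominate their own leave-one-out averages, and sample from the differences.

**An auxiliary function.** Put $\psi(v)=v/(1+v)$ and $\zeta(x)=-K''(x)/(2K(x))=1-3\tanh^2x$. For $v\ge0$, let
$$u(v,x)=K(x)\exp\{\psi(v)(\zeta(x)-D_1v)\}.$$
Direct calculation gives
$$\frac{u_v+\frac12u_{xx}}u=(\psi'-1)\zeta-D_1(\psi+v\psi')+\psi\Big(\frac{K'}K\zeta'+\frac{\zeta''+\psi\zeta'^2}2\Big).$$
Since $0\le1-\psi'\le2\psi$, we can fix $D_1$ so that
$$u_v+\tfrac12u_{xx}\le-\psi u. \tag{12}$$

All derivatives of $\log u$ of orders one to three are bounded. Hence the corresponding derivatives of $u$ are $O(u)$, and $u$ changes by a bounded factor over bounded distances. Integrating (12) in $x$ shows that $\int u(v,x)\,dx$ is nonincreasing in $v$. Together with $\int K\zeta=0$ and $e^t\ge1+t$, this gives
$$1-D_1v^2\le\int u(v,x)\,dx\le1. \tag{13}$$

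**Leaving one observation out.** Let $\bar X_m$ and $\hat\sigma_m^2$ be the mean and unbiased sample variance of the first $m\ge4$ observations. For $w\in\mathbb R$, put
$$v=\frac{\hat\sigma_m^2}{mr^2},\qquad x=\frac{w-\bar X_m}r,\qquad \omega=\frac v{m-1},\qquad z=\frac R{(m-1)r}.$$
If $x$ and $v$ are recomputed without observation $i$, they change by
$$t_i=\frac{X_i-\bar X_m}{(m-1)r}\qquad\text{and}\qquad y_i=\frac{2v-mt_i^2}{m-2},$$
respectively. The average of the $t_i$ is zero, and the averages of the $t_i^2$ and of the $y_i$ both equal $\omega$. Also $|t_i|\le z$ and $|y_i|\le3\omega+2t_i^2\le5z^2$.

For $z\le1$, the average of $y_i^2+|y_it_i|+|t_i|^3$ is therefore $O(z\omega)$. Taylor's theorem and (12) give, for a constant $D_2\ge1$,
$$\frac1m\sum_iu(v+y_i,x+t_i)\le u(v,x)\Big(1+\frac{v(D_2z-\psi(v))}{m-1}\Big).$$
Suppose $D_2z\le1/2$. Then $v(D_2z-\psi(v))$ is nonpositive for $v\ge1$. For $v<1$ it is at most $v(D_2z-v/2)\le D_2^2z^2/2$.

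Choose an integer $m_0\asymp1+r^{-2}+R/r$ such that $m_0\ge4$ and $D_2z\le1/2$ for all $m\ge m_0$. For these $m$, define
$$g_m(w)=r^{-1}\exp\{-(D_2R/(mr))^2\}\,u(v,x).$$
Let $\bar g_m$ be the average of $g_{m-1}$ over the $m$ leave-one-out samples, with $\bar g_{m_0}=0$. The exponential factor at $m-1$ is at most $\exp(-D_2^2z^2/m)$ times that at $m$. Consequently $\bar g_m\le g_m$. By (13), $\int g_m\le1$.

**The procedure.** At time $m\ge m_0$, if it is still running, the procedure stops with output in $dw$ with probability
$$\frac{(g_m(w)-\bar g_m(w))\,dw}{1-\int\bar g_m},$$
where $0/0=0$. Let $N$ be the stopping time and $W$ the output. Let $\mathcal E_m$ be generated by the unordered first $m$ observations and all the later observations. We claim that
$$\mathrm P(N\le m,\,W\in dw\mid\mathcal E_m)=g_m(w)\,dw. \tag{14}$$

This is clear for $m=m_0$. Suppose it holds at $m-1$. Since $\mathcal E_m\subset\mathcal E_{m-1}$, exchangeability gives $\mathrm P(N<m,W\in dw\mid\mathcal E_m)=\bar g_m(w)\,dw$. In particular, $\mathrm P(N\ge m\mid\mathcal E_m)=1-\int\bar g_m$. The stopping probabilities at time $m$ are $\mathcal E_m$-measurable, so that step adds $g_m-\bar g_m$. This proves (14).

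The standard variance bound for U-statistics gives $\operatorname{var}\hat\sigma_m^2\le\mathrm E(X_1-X_2)^4/(2m)\le R^2/m$. By (13) and (14),
$$\mathrm P(N>m)\lesssim\frac{R^2}{m^2r^2}+\frac{1+R^2/m}{m^2r^4}\lesssim\Big(\frac{m_0}m\Big)^2.$$
Thus $\mathrm EN\lesssim m_0$, and $W$ has density $\lim_m\mathrm Eg_m$. Almost surely, $g_m(w)\to r^{-1}K((w-\mu)/r)$. By Fatou's lemma, the density of $W$ is at least this limit. Both integrate to one, so they agree almost everywhere. ∎

### Proof of Lemma 2

Choose $j$ with probability $|w_j|/\Omega$, draw a scenario, and put $r_k=j2^kb$. For $k=J,J-1,\dots,0$, apply (2) to new observations from this scenario, with
$$r=r_k,\qquad\delta=\theta r_k/(16M_k^2).$$
The scenario passes stage $k$ if $|W-x|\le M_kr_k$. Return 0 at the first failure. If all stages are passed, return $\operatorname{sign}w_j$ with probability $I_*/(jI_J)$, where $I_*=\inf_JI_J>0$, and otherwise return 0.

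Since $\log K$ is 2-Lipschitz, replacing $Y'$ by $Y$ changes the logarithm of the passing probability at stage $k$ by at most $\theta/(8M_k^2)$. These bounds sum to less than $\theta/2$. Given $Z$ and $j$, all stages are therefore passed with probability $s_J((Y-x)/(jb))$ times a factor in $[1-\theta,1+\theta]$. Integration and (4) give (5), with $\gamma=I_*L/\Omega$.

For the cost, put $\eta=\min(\beta,2)>1$. We have $F(x+t)+F(x-t)\le2F(x)+2|t|^\eta$. Since $F\ge0$, this yields
$$F(x+t)\le2F(x)+2|t|^\eta.$$
Stage $k<J$ is reached only if stage $k+1$ is passed. That has probability at most
$$2r_{k+1}\,\mathrm E\int_{-M_{k+1}}^{M_{k+1}}f\big(x+r_{k+1}(w-\xi)\big)\,dw\lesssim M_k^3r_k\big(F(x)+r_k^\eta\big).$$
The final bound also covers $k=J$, since $r_J\ge1$.

By (2), the conditional expected cost of stage $k$ is $\lesssim M_k^2r_k^{-1}(r_k^{-1}+(\theta r_k)^{-\rho})$, uniformly in $Z$. The total is thus
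$$\lesssim\sum_{k=0}^JM_k^5\big(F(x)+r_k^\eta\big)\big(r_k^{-1}+(\theta r_k)^{-\rho}\big).$$
In the terms containing $F(x)$, use $M_k\le k+1$ and $r_k\ge2^kb$. In the other terms, use $M_k\le J-k+1$, $r_k\lesssim2^{k-J}$ and $\eta>1\ge\rho$. Each resulting series converges, and (6) follows. ∎

### Proof of Lemma 3

We use the following theorem of [7]. For $A>1$ and $s\in(0,1)$, there is an algorithm that converts coins of unknown probability $t\in[0,(1-s)/A]$ into a coin of probability $At$, using at most $9.5A/s$ tosses on average. For $A\le1$, thinning does the same with one toss.

With $A=1/(2p)$ and $s=1/2$, we obtain coins of probabilities $P_\pm=\mathrm P(S=\pm1)/(2p)\le1/2$. We subtract them as in [13]. A fair choice between the reversed $P_+$ coin and the $P_-$ coin shows heads with probability $(1-P_++P_-)/2$. Since $P_+-P_-\ge\kappa/2$, the theorem lets us double this probability, with $s=\kappa/2$. Reversing the result gives $P_+-P_-$. Wald's identity gives the cost. ∎

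### Proof of Lemma 4

Let $T$ be the Taylor polynomial of degree $d$ of $t\mapsto F(x+t)$, so that $|F(x+t)-T(t)|\le|t|^\beta$. By (3) and $F\ge0$,
$$\int_{-1}^1|T(bu)|\,du\lesssim V(x,b)+b^\beta.$$
Norms on polynomials of degree at most $d$ are equivalent, so the coefficients of $u\mapsto T(bu)$ obey the same bound. Hence
$$|F(x+t)-F(x)|\lesssim\big(V(x,b)+b^\beta\big)\big(|t|/b+(|t|/b)^\beta\big).$$
Put $t=jb'u$ and integrate, using (3). This proves (7).

For $x\in D_a$, let $\ell_a(x)$ be the largest $\ell\le a^{1/\beta}$ such that
$$F(x+t)\le C_5a(1+|t|/\ell)^\beta\quad\text{for all }t, \tag{15}$$
where $C_5\ge4$ is chosen below. Since $F$ is 1-Lipschitz, $\ell=a$ qualifies. Monotonicity in $a$ is immediate. For $b\le\ell_a(x)$, (3) and (15) give $V(x,b)\le C_3a$.

To prove (8), divide $[0,1]$ into $\lceil a^{-1/\beta}\rceil$ equal cells. For one cell, let $T$ now be the Taylor polynomial of $F$ at its left endpoint. On the cell, $|F-T|\le a$, so the part of $D_a$ in it lies in $\{|T|\le5a\}$. Within the cell, the latter set consists of at most $2d+1$ intervals.

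Let $I$ be one of these intervals, of positive length, and let $x\in I\cap D_a$. Equivalence of norms gives $|T(x+t)|\lesssim a(1+|t|/|I|)^d$ for all $t$. Also
$$|F(x+t)-T(x+t)|\le(a^{1/\beta}+|t|)^\beta\le a(1+|t|/|I|)^\beta.$$
For a large constant $C_5$, it follows that $\ell_a(x)\ge|I|$. Each interval therefore contributes at most 1 to the integral in (8). ∎

## Appendix B: Proofs of the lower bounds

We use the standard inequality
$$\mathrm{TV}(P^{\otimes n},Q^{\otimes n})\gtrsim\min\{1,\sqrt n\,\mathrm{TV}(P,Q)\}. \tag{16}$$
To verify it, replace each observation by the indicator of a set attaining $\mathrm{TV}(P,Q)$, and then replace each indicator by a fair bit with probability $1/2$. This gives Bernoulli parameters $p_0,p_1\in[1/4,3/4]$ that differ by $\mathrm{TV}(P,Q)/2$. For $j=\lfloor(n-1)p_0\rfloor$, Stirling's formula gives
$$\frac{d}{dp}\mathrm P(\mathrm{Bin}(n,p)>j)=n\,\mathrm P(\mathrm{Bin}(n-1,p)=j)\gtrsim\sqrt n$$
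when $p\in[1/4,3/4]$ and $|p-p_0|\le n^{-1/2}$. Integration proves (16).

Fix a closed interval $I\subset(0,1)$ of positive length on which $f_0\ge1/2$. Choose $\sigma>0$ so that $N(0,\sigma^2)$ errors satisfy A2.

### Lower bounds in Theorems 2 and 3

Let $\chi$ be a nonzero smooth function supported in $I$, with $0\le\chi\le1$. For small $t>0$, put $h=(C_6t)^{1/\beta}$ and
$$f_1(y)=f_0(y)+th\,\frac d{dy}\big(\chi(y)\sin(y/h)\big).$$
The perturbation has Hölder norm $O(th^{-\beta})$. For large $C_6$ and small $t$, the function $f_1$ is a density satisfying A1, with $f_1\ge1/4$ on $I$ and $\|f_1-f_0\|_1\gtrsim t$.

The two distribution functions agree outside $I$ and differ by at most $th$. Let $Z$ be uniform, and let $Y^0$ and $Y^1$ be the two quantile functions evaluated at $Z$. Then
$$|Y^1-Y^0|\le\Delta:=4th\asymp t^{1+1/\beta}.$$

Take $t=C_7\varepsilon/\sqrt n$. If $C_7$ is large and $\varepsilon_0$ is small, (16) gives $\mathrm{TV}(f_0^{\otimes n},f_1^{\otimes n})\ge3\varepsilon$. The outputs of a sampler with error at most $\varepsilon$ must then differ by at least $\varepsilon$ in total variation under any two admissible models with these densities. Let $N$ be its cost. We reveal the scenarios to the sampler, which can only help it.

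*Normal errors.* In model $i$, let $X$ given $Z$ be $N(Y^i,\sigma^2)$. The scenarios have the same distribution in both models. By the chain rule, the Kullback–Leibler divergence between the complete records is at most
$$\Delta^2\,\mathrm E_0N/(2\sigma^2). \tag{17}$$
Pinsker's inequality gives
$$\mathrm E_0N\gtrsim\varepsilon^2/\Delta^2\asymp n^{1+1/\beta}\varepsilon^{-2/\beta}.$$
This holds for all $\beta>0$ and $q\ge2$.

*Rare outliers.* Take $n=1$ and $p=\Delta^{q/(q-1)}<1$. In model 0, let $X=Y^0$. In model 1, let
$$X=Y^0+(Y^1-Y^0)B/p,$$
where $B$ is an independent Bernoulli($p$) variable. Then $\mathrm E(X|Z)=Y^1$. Since $\mathrm E|B-p|^q\le p$, the conditional error moment is at most $\Delta^qp^{1-q}=1$, so A2 holds.

Couple the two runs until the first observation with $B=1$. They differ with probability at most $p\,\mathrm E_0N$. Hence
$$\mathrm E_0N\ge\varepsilon/p\asymp\varepsilon^{-(\beta+q)/(\beta(q-1))}.$$
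These two bounds complete the proofs of Theorems 2 and 3. ∎

The remark on estimation in Section 2.2 also follows from (17). Take $t$ to be a large multiple of $\varepsilon$. An estimator with $L^1$ error at most $\varepsilon$ with probability $3/4$ then distinguishes the two normal models with probability $3/4$. So it needs $\mathrm E_0N\gtrsim\Delta^{-2}\asymp\varepsilon^{-2-2/\beta}$.

### Proof of Theorem 1

Take $N(0,\sigma^2)$ errors and put $\tau=\varepsilon/\sqrt n$. Projecting the output onto $[0,1]$ does not increase the error, so assume $W\in[0,1]$. The rule defines a Markov kernel $Q(y,dw)$ that does not depend on $f$. By (16), for small $\varepsilon_0$, we have $\|fQ-f\|_{\mathrm{TV}}\lesssim\tau$ for every $f$ satisfying A1.

For a fixed smooth $\varphi$ supported in $I$, the normalization of $f_0+t\varphi$ satisfies A1 when $t$ is a small constant. By linearity,
$$\|\varphi Q-\varphi\|_{\mathrm{TV}}=O(\tau).$$
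Fix such a $\varphi\ge0$ that equals 1 on a subinterval $I'$. Apply the last bound to $\varphi(y)$, $y\varphi(y)$ and $y^2\varphi(y)$, and integrate against $w^2$, $-2w$ and $1$, respectively. The contributions of the identity kernel cancel, leaving
$$\int\varphi(y)\,\mathrm E_y(W-y)^2\,dy\lesssim\tau.$$

Let $N$ now be the cost of one variate, and $m$ its mean under $f_0$. Then $\int_{I'}\mathrm E_yN\,dy\le2m$. Put $\Delta=D\sqrt\tau$ for a constant $D$, and take $\varepsilon_0$ small enough that $\Delta\le|I'|/2$. Averaging over the left half of $I'$ yields a point $y$ with
$$\mathrm E_y(W-y)^2+\mathrm E_{y+\Delta}(W-y-\Delta)^2\lesssim\tau,\qquad \mathrm E_yN\lesssim m+1,$$
where the constants do not depend on $D$.

For large $D$, Chebyshev's inequality shows that the output laws at $y$ and $y+\Delta$ differ by at least $1/2$ in total variation. As in (17), Pinsker's inequality gives $(m+1)\Delta^2\gtrsim1$. For small $\varepsilon_0$ this implies $m\gtrsim1/\tau$. The total expected cost is $nm\gtrsim n^{3/2}/\varepsilon$. ∎
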